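# The Price of the Radius in Wasserstein Distributionally Robust Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a Wasserstein ambiguity set can be before it makes Bayesian optimisation harder. For Matérn surrogates of smoothness at least $3/2$ and uncontrolled contexts that cover the context space, we determine the minimax robust regret jointly in the horizon and the radius, up to logarithmic factors. The rate has up to four regimes. Robustness is free below an explicit radius, which is polynomially larger than the customary $T^{-1/2}$, and the regret is sublinear at every radius. The optimal algorithm uses two surrogates: one proposes a worst-case distribution, and the other evaluates it on fresh data.

## 1 Introduction

The performance of an engineering design usually depends on conditions that the designer does not control. *Contextual* Bayesian Optimisation (BO) models this with a black-box function $f(x,c)$ of a chosen design $x$ and a random context $c$. *Distributionally Robust* BO (DRBO) also allows for a change in the context distribution, by scoring each design under the least favourable distribution in a ball of radius $\varepsilon$.

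Ramazyan and Derkach (2026) proposed an ensemble method, EDRBO, in which this radius disappears twice. Their Lipschitz penalty is constant in $x$, so it drops out of the acquisition function. With $\varepsilon_t=\mathcal O(t^{-1/2})$, a lower bound on the posterior variance then removes the radius from their regret bound. That bound concerns the expected objective. It suggests a question about the maximin objective from which they start: *for which radii is the optimal regret independent of the radius, and what is it for the others?*

**Contributions.**

- We prove that the minimax robust regret is $\sqrt{T\,\Gamma_T(\varepsilon)}$ up to logarithms, for the explicit function $\Gamma_T$ in Eq. (3).
- We attain this rate with an algorithm that does not know the context distribution. Under coverage, this removes the additive $\varepsilon T$ term of earlier analyses.
- We find the largest radius at which robustness is free, and show that an algorithm which ignores the radius cannot reach it.

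Sections 2 and 3 cover earlier work and the setting. Section 4 gives the algorithm and the theorems, Section 5 works through examples, and Section 6 concludes. The longer proofs are in Appendix A.

**Notation.** Let $\mathcal X=[0,1]^{d_x}$, $\mathcal C=[0,1]^k$, $\Xi=\mathcal X\times\mathcal C$ and $d=d_x+k$, with $d_x,k\ge1$. The norm $|\cdot|$ on $\mathcal C$ is either $\ell_1$ or Euclidean, and $W$ is the associated 1-Wasserstein distance. The budget is $T\ge3$, and $\ell=\log T$. The constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the kernel, the dimensions, and the parameters $B,R,\kappa$ below. They never depend on $T$ or $\varepsilon$.

## 2 Related Works

Kirschner et al. (2020) introduced DRBO with MMD balls. Their robust regret bound has order $\gamma_T\sqrt T+\varepsilon T$, where $\gamma_T$ is the maximum information gain. They expect the linear term to matter little when the sampling distribution covers the context space, and leave a precise statement open. Our result is such a statement for Wasserstein balls.

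WDRBO (Micheli et al., 2025) uses a Lipschitz penalty and has expected-objective regret $\tilde{\mathcal O}(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_t\varepsilon_t)$. EDRBO states $\mathcal O(\gamma_T\sqrt T)$ for shrinking radii. These are the closest works. Husain et al. (2023) and Huang et al. (2024) consider divergence balls, while Tay et al. (2024) and Inatsu (2025) give Bayesian upper bounds for broader families of robust objectives. To our knowledge, none of these papers determines the optimal dependence on the radius.

Without context, the minimax regret is $\sqrt{T\gamma_T}$ up to logarithms (Scarlett et al., 2017; Li and Scarlett, 2022; Ma and Scarlett, 2026). Cai and Scarlett (2021) prove lower bounds for perturbed designs and corrupted observations, which are different notions of robustness.

We borrow several tools. The first surrogate is a version of the multiresolution estimator of Nemirovski (1985); see also Grasmair et al. (2018). Its analysis uses the adaptive partitions of Birman and Solomyak (1967). We also use local polynomial bandit models (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2008), separate samples for selection and evaluation (van Hasselt, 2010), and successive halving (Karnin et al., 2013). The lower bounds use hidden bumps as in Scarlett et al. (2017) and moment matching as in Lepski et al. (1999).

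## 3 Preliminaries

### 3.1 Bayesian Optimisation

At iteration $t$ the learner chooses $x_t$, and then observes $c_t\sim P$ and $y_t=f(x_t,c_t)+\eta_t$. Contexts and noise variables are mutually independent, and $\eta_t$ is centred and $R$-sub-Gaussian. The distribution $P$ is unknown. By *coverage* we mean that its density lies in $[1/\kappa,\kappa]$ for a known $\kappa$, which we assume throughout.

### 3.2 Surrogate Model

We assume $\|f\|_{\mathcal H}\le B$, where $\mathcal H$ is the RKHS of a Matérn kernel on $\Xi$ with smoothness $\nu\ge3/2$. This covers an ensemble of Matérn experts that all contain $f$. Indeed, the intersection of their norm balls lies between two balls of the smoothest expert.

The norm of $\mathcal H$ is equivalent to that of the Sobolev space $H^s(\Xi)$, with $s=\nu+d/2$ (Wendland, 2005). We extend functions to $\mathbb R^d$ with comparable norm. A *polynomial* always has degree at most $\lceil s\rceil-1$.

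For a dyadic cube $S\subset\Xi$ of side $w$, let $S^*$ be the concentric cube of side $3w$, and let $\rho_S(g)$ be the $H^s(S^*)$ seminorm of $g$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and the embedding $H^s\subset C^1$ give a polynomial $p_S$ with

$$\sup_{S^*}\big(|g-p_S|+w\|\nabla(g-p_S)\|_2\big)\lesssim w^\nu\rho_S(g),\qquad \sum_{S\text{ of side }w}\rho_S(g)^2\lesssim\|g\|_{\mathcal H}^2. \tag{1}$$

The second inequality holds because the cubes $S^*$ have bounded overlap.

### 3.3 Maximum Information Gain

On $\Xi$ we have $\gamma_T\asymp T^{d/(2\nu+d)}$ (Janz et al., 2026). The average $\mathbb E_Pf(\cdot,c)$ lies in $H^s(\mathcal X)$, whose information gain has the smaller order $T^{d_x/(2\nu+d)}$. At radius zero, standard algorithms that ignore the context therefore attain regret $\tilde{\mathcal O}(T^{1/2+d_x/(4\nu+2d)})$. We call this the *nominal rate*.

### 3.4 Distributionally Robust Optimisation

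Fix $\varepsilon\in[0,1/2]$, possibly depending on $T$, and let $\mathbb B_\varepsilon(Q_0)=\{Q:W(Q,Q_0)\le\varepsilon\}$, where $Q$ ranges over distributions on $\mathcal C$. The robust objective and robust regret are

$$F(x)=\min_{Q\in\mathbb B_\varepsilon(Q_0)}\mathbb E_Qf(x,c),\qquad R_T=\sum_{t=1}^T\big(\max F-F(x_t)\big).$$

We treat two settings. In the *given-centre* setting, the learner knows $Q_0$, and $P\in\mathbb B_\varepsilon(Q_0)$. In the *data-driven* setting, $Q_0=P$ is unknown.

For an $L$-Lipschitz function $g$, duality (Gao and Kleywegt, 2023) gives

$$\min_{Q\in\mathbb B_\varepsilon(Q_0)}\mathbb E_Qg=\max_{0\le\lambda\le L}\big(\mathbb E_{Q_0}g^\lambda-\lambda\varepsilon\big),\qquad g^\lambda(c)=\min_{c'\in\mathcal C}\big(g(c')+\lambda|c-c'|\big). \tag{2}$$

## 4 Method

The role of the information gain is played by $\Gamma_n=\Gamma_n(\varepsilon)=\Gamma_n^{(1)}+\Gamma_n^{(2)}+\Gamma_n^{(3)}$, where

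$$\Gamma^{(1)}_n=n^{\frac{d_x}{2\nu+d}},\qquad \Gamma^{(2)}_n=\varepsilon^{\frac{2k}{k+1}}n^{\frac d{2\nu+d}},\qquad \Gamma^{(3)}_n=\begin{cases}\varepsilon^2(n/\varepsilon)^{\frac{d+2}{2\nu+2d+1}},&\varepsilon\le n^{-\frac1{2\nu+2d}},\\[2pt] (n\varepsilon^k)^{\frac d{2\nu+2d-k}},&\text{otherwise}.\end{cases} \tag{3}$$

The two branches agree at the boundary, and $\Gamma_n^{(3)}=0$ at $\varepsilon=0$. The function $\Gamma_n$ increases with $n$, while $\Gamma_n/n$ decreases.

The first term is the nominal cost. The second arises because the adversary can gather mass of order $\varepsilon^{k/(k+1)}$ at a single context. The third is the cost of comparing designs that each have many shallow dips in the context variable.

Our algorithm avoids confidence bounds that hold for the whole ball at once. Any single distribution in the ball gives an upper bound on $F(x)$. We therefore need only propose one distribution per design, and the proposals need only be good on average.

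**The probe.** Let $G=\{0,1/T,\dots,1\}^{d_x}$. The input is a nonempty set $A\subset G$ and a dyadic scale $h$. Put $n=h^{-(2\nu+d)}$. The *cells* of $A$ are the $N$ dyadic cubes of side $h$ in $\mathcal X$ that meet $A$. Let $D$ be the dimension of the space of polynomials in $x$.

1. In each cell $I$, choose *anchors* $z_1,\dots,z_D\in A\cap I$ such that $p(x)=\sum_i\alpha_i(x)p(z_i)$, with $|\alpha_i(x)|\le1$, for all polynomials $p$ and all $x\in A\cap I$. A maximum-volume basis of the feature vectors has this property by Cramer's rule. Pad it with repetitions if needed, and treat these as separate anchors.
2. Collect two samples. In each, query every anchor $b=\lceil C_0\ell n/N\rceil$ times.
3. For a dyadic cube $S\subset\Xi$, let $\Pi_S$ restrict a data vector to the first-sample points in $S$ and project it orthogonally onto the evaluations of polynomials. Choose $\hat f$ with $\|\hat f\|_{\mathcal H}\le B$ and $\|\Pi_S(y-\hat f)\|_2\le C_1\sqrt\ell$ for every $S$ of side at least $h$. If there is none, take $\hat f=0$.
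4. Let $\mathbb B$ be the ball of radius $\varepsilon$ around $Q_0$ if it is given, and otherwise around the empirical distribution of the first-sample contexts. For each $x\in A$, propose $Q_x\in\arg\min_{Q\in\mathbb B}\mathbb E_Q\hat f(x,c)$.
5. For each anchor $z$, fit a least-squares polynomial in $c$ to its second sample on each dyadic context cube of side $h$. Call the resulting piecewise polynomial $\tilde f_z$. Return
$$U(x)=\sum_i\alpha_i(x)\,\mathbb E_{Q_x}\tilde f_{z_i}(c)+C_2\sqrt{\ell\,\Gamma_n/n}.$$

**Lemma 4.1.** *For suitable constants $C_0,\dots,C_3$, put $\Delta_n=C_3\ell^2\sqrt{\Gamma_n/n}$. If $n\le T$, then with probability at least $1-T^{-2}$,*

$$U\ge F\ \text{ on }A,\qquad \frac1N\sum_{\text{cells }I}\ \max_{A\cap I}(U-F)\le\Delta_n.$$

Appendix A.2 contains the proof. Since the error is controlled only on average, $\max U$ need not be close to $\max F$. The algorithm estimates the optimal value by repeated medians instead.

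**Algorithm 1.** Start with $A=G$. For $h=1,\frac12,\frac14,\dots$, run the following stage, stopping after $T$ queries in total.

1. Set $A^0=A$. For $r=0,1,\dots$, while $A^r$ is nonempty:
   - Probe $A^r$ to obtain $U^r$, and rank its $N_r$ cells by the score $\max_{A^r\cap I}U^r$.
   - Let $\theta_r$ be the $(\lfloor N_r/2\rfloor+1)$-th largest score.
   - Let $A^{r+1}$ consist of the points of $A^r$ that lie in the top $\lfloor N_r/2\rfloor$ cells and satisfy $U^r\ge\theta_r$.
2. Set $\theta=\max_r\theta_r-2\Delta_n$. For the first $r$ with $\theta_r\ge\theta$, replace $A$ by $\{x\in A^r:U^r(x)\ge\theta\}$.

**Theorem 4.2.** *In both settings and for both norms, with probability at least $1-1/T$, Algorithm 1 satisfies*

$$R_T\le C\sqrt{T\,\Gamma_T(\varepsilon)}\,\log^5T.$$

**Theorem 4.3.** *Let the noise be $\mathcal N(0,R^2)$ with $R>0$, and let $P$ be uniform and known. For all $T\ge C$ and $\varepsilon\in[0,1/2]$, there is a centre $Q_0$ with $W(P,Q_0)\le\varepsilon$ such that every algorithm satisfies*

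$$\sup_{\|f\|_{\mathcal H}\le B}\mathbb E R_T\ge\sqrt{T\,\Gamma_T(\varepsilon)}\,\big/\log^CT.$$

*For the $\ell_1$ norm, and so whenever $k=1$, one can take $Q_0=P$. For the Euclidean norm, $Q_0=P$ gives the bound with $\Gamma_T^{(1)}+\Gamma_T^{(3)}$ in place of $\Gamma_T$.*

These theorems are proved in Appendices A.3 and A.4.

**Corollary 4.4.** *Let $\varepsilon=T^{-\alpha}$ with $\alpha>0$. In the given-centre setting, and in the data-driven setting with the $\ell_1$ norm, the minimax robust regret equals the nominal rate up to logarithms if and only if*

$$\alpha\ge\alpha_*:=\max\left\{\frac{k+1}{2(2\nu+d)},\ \frac1{4\nu+3d}\Big(k+2-\frac{d_x(d+1)}{2\nu+d}\Big)\right\}.$$

*Proof.* The first entry is the threshold for $\Gamma_T^{(2)}\le\Gamma_T^{(1)}$. It exceeds $1/(2\nu+2d)$, so beyond it the first branch of $\Gamma_T^{(3)}$ applies. On that branch, the second entry is the threshold for $\Gamma_T^{(3)}\le\Gamma_T^{(1)}$. ∎

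## 5 Examples

**Four regimes.** Take one design variable, one context variable and the Matérn-5/2 kernel. With $\varepsilon\asymp T^{-\alpha}$, the minimax regret has the following exponents of $T$.

| Range of $\alpha$ | Dominant term | Minimax exponent |
|---|---|---|
| $[0,1/21]$ | $\Gamma^{(2)}$ | $9/14-\alpha/2$ |
| $[1/21,1/9]$ | $\Gamma^{(3)}$, second branch | $5/8-\alpha/8$ |
| $[1/9,9/56]$ | $\Gamma^{(3)}$, first branch | $7/10-4\alpha/5$ |
| $[9/56,\infty)$ | $\Gamma^{(1)}$ | $4/7$ |

By comparison, a bound of the form $\gamma_T\sqrt T+\varepsilon T$ has exponent $\max\{11/14,1-\alpha\}$.

**Ignoring the radius.** Let $Q_0=P$ be uniform, and let $f(x,c)=\beta x_1(c_1-\frac12+\frac\varepsilon2)$ for a small constant $\beta>0$. The expected objective is $\beta\varepsilon x_1/2$, and the robust objective is $-\beta\varepsilon x_1/2$. For any sequence of designs, the two regrets sum to $\beta\varepsilon T/2$.

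An algorithm whose decisions do not depend on $\varepsilon$, such as EDRBO, can therefore have the nominal rate for both objectives only if $\alpha\ge(2\nu+k)/(4\nu+2d)$. This number lies strictly between $\alpha_*$ and $1/2$. In the example above, ignoring the radius requires $\varepsilon\le T^{-3/7}$, although robustness is free up to $T^{-9/56}$.

## 6 Conclusions

Under coverage, the optimal regret of Wasserstein DRBO is independent of the radius over a much wider range than $\varepsilon=\mathcal O(T^{-1/2})$. Beyond that range it grows to $\sqrt{T\gamma_T}$, up to logarithms, at constant radius.

The results assume known smoothness and a radius that is fixed during the run. We make no claim of practical efficiency for Algorithm 1. One case remains open: for Euclidean transport with $k\ge2$ and the ball centred exactly at $P$, we have not shown that $\Gamma^{(2)}$ is necessary.

# Supplementary Materials

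## A Missing proofs

### A.1 Transport bounds

Define $m(w,K)=\min\{1,\ \varepsilon/w,\ (K\varepsilon^k)^{1/(k+1)}\}$. Let $\|Q\|_h^2=\sum_JQ(J)^2$, where $J$ runs over the dyadic context cubes of side $h$.

**Lemma A.1.** *Let $n=h^{-(2\nu+d)}\le T$. Suppose that $\bar P(J)\lesssim w^k$ for all dyadic cubes $J$ of side $w\ge h$, and that $W(Q,\bar P)\le2\varepsilon$.*

*(a) If $E$ is a union of $K$ dyadic cubes of side $w\ge h$, $c\sim Q$ and $\mathbb E|c-c'|\le2\varepsilon$, then*
$$\mathbb E\big[\mathbf 1_E(c)\min\{1,|c-c'|/w\}\big]\lesssim m(w,K).$$

*(b) $h^\nu\|Q\|_h\lesssim\omega:=\sqrt{\ell\,\Gamma_n/n}$.*

*Proof.* For $u\ge w$, the $u$-neighbourhood of $E$ has $\bar P$-mass at most $CKu^k$. At most $2\varepsilon/u$ of mass can arrive from farther away. Taking $u=\max\{w,(\varepsilon/K)^{1/(k+1)}\}$ gives

$$Q(E)\lesssim Kw^k+(K\varepsilon^k)^{1/(k+1)}. \tag{4}$$

The expectation in (a) is at most $\min\{1,2\varepsilon/w,Q(E)\}$. Bounding a minimum by a weighted geometric mean gives $\min\{Kw^k,\varepsilon/w\}\le(K\varepsilon^k)^{1/(k+1)}$. This proves (a).

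By (4), the $j$-th largest mass $Q(J)$ at scale $h$ is at most $C(h^k+(\varepsilon/j)^{k/(k+1)})$. Summing squares over $j\le h^{-k}$ gives $\|Q\|_h^2\lesssim h^k+\ell\varepsilon^{2k/(k+1)}$. Multiplying by $h^{2\nu}=h^{-d}/n$ proves (b). ∎

The next lemma identifies the worst scale.

**Lemma A.2.** *Let $n=h^{-(2\nu+d)}$, $h\le w\le1$ and $K\ge1$. If $L\le w^{-d_x}$ and $L^2K\lesssim nw^{2\nu+k}$, then*
$$V:=Lw^{-k}m(w,K)^2\lesssim\Gamma_n.$$

*Proof.* We may assume $\varepsilon>0$. Write $m=m(w,K)$ and $m_0=\varepsilon^{k/(k+1)}$. Since $K\ge m^{k+1}\varepsilon^{-k}$,

$$V\le w^{-d}m^2,\qquad V^2\lesssim n\varepsilon^kw^{2\nu-k}m^{3-k}. \tag{5}$$

If $m\le m_0$, the first inequality gives $V\le h^{-d}m_0^2=\Gamma_n^{(2)}$. Assume from now on that $m>m_0$.

If $2\nu<k$, then $k>3$, and the second inequality gives $V^2\lesssim h^{-d-k}m_0^4\le(\Gamma_n^{(2)})^2$.

If $2\nu\ge k$, put $e=4\nu+3d-k(d+2)$. Raise the two inequalities in (5) to the nonnegative powers $(2\nu-k,d)$ and multiply them. Do the same with the powers $(2\nu-3,d+2)$. This gives

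$$V^{2\nu+2d-k}\lesssim(n\varepsilon^k)^dm^e,\qquad V^{2\nu+2d+1}\lesssim(n\varepsilon^k)^{d+2}(mw)^e.$$

For $e\ge0$, the bounds $m\le1$ and $mw\le\varepsilon$ show that $V$ is at most a constant times each of the two expressions defining $\Gamma_n^{(3)}$. For $e<0$, we have $m^e\le m_0^e$, so $V\lesssim m_0^2n^{d/(2\nu+2d-k)}\le\Gamma_n^{(2)}$. ∎

### A.2 Confidence guarantees

*Proof of Lemma 4.1.*

**Step 1: two sampling events.** Note that $bh^k\ge C_0\ell h^{-2\nu}$. There is a constant $j_0$ such that any polynomial on a cube keeps half its maximum modulus on some subcube $j_0$ dyadic levels below.

By Chernoff's bound, for every anchor and each sample, every dyadic context cube of side at least $2^{-j_0}h$ receives between half and twice its expected number of points. Hence, for every dyadic $J$ of side $w\ge h$ and every polynomial $p$, the contexts drawn at one anchor in one sample satisfy

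$$\#\{t:c_t\in J\}\asymp bw^k,\qquad\sum_{c_t\in J}p(c_t)^2\gtrsim bw^k\sup_Jp^2. \tag{6}$$

There are at most $2T$ projections $\Pi_S$, each of bounded rank. Sub-Gaussian concentration gives $\|\Pi_S\eta\|_2\le C_1\sqrt\ell$ for all of them.

For large constants, these two events and the two events in Step 5 each fail with probability at most $T^{-2}/4$. On the first two events, $f$ is feasible in step 3 of the probe. Therefore $g=\hat f-f$ satisfies $\|g\|_{\mathcal H}\le2B$ and $\|\Pi_Sg\|_2\le2C_1\sqrt\ell$. Lemma A.1 also applies to every $Q\in\mathbb B$, with $\bar P$ equal to $P$ or to the empirical centre.

For a function $v$ on $\mathcal C$, define the seminorm $[v]=\sup_{Q,Q'\in\mathbb B}(\mathbb E_Qv-\mathbb E_{Q'}v)$. Let $\bar F(x)=\min_{Q\in\mathbb B}\mathbb E_Qf(x,c)$. Since $Q_x$ is optimal for $\hat f$,

$$0\le\mathbb E_{Q_x}f(x,c)-\bar F(x)\le[g(x,\cdot)]. \tag{7}$$

**Step 2: local error.** Consider a dyadic design cube $I$ of side $w\ge h$ that contains a fraction $\pi_I>0$ of the anchors. Write $\operatorname{av}_I$ for the average over those anchors. For an anchor $z\in I$, define

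$$\tau_I=(n\pi_Iw^k)^{-1/2},\qquad\Lambda_I(z)=\sup\{|p(z)|:p\text{ is a polynomial in }x,\ \operatorname{av}_Ip^2\le1\}.$$

Then $\Lambda_I\ge1$, and expansion in an orthonormal basis gives $\operatorname{av}_I\Lambda_I^2\le D$.

Let $S=I\times J$ have side $w$, and take $p_S$ and $\rho_S=\rho_S(g)$ from (1). On the first-sample points in $S$,

$$\|p_S\|_2=\|\Pi_Sp_S\|_2\le2C_1\sqrt\ell+\|g-p_S\|_2.$$

By (1), (6) and $DNb\gtrsim\ell n$, it follows that $\operatorname{av}_I\sup_Jp_S(z,\cdot)^2\lesssim\tau_I^2+w^{2\nu}\rho_S^2$. Apply the definition of $\Lambda_I$ to $p_S(\cdot,c)$ for each $c\in J$. Equivalence of norms on polynomials, followed by (1), then gives

$$\sup_{J^*}\big(|g(z,\cdot)|+w\|\nabla_cg(z,\cdot)\|_2\big)\le C\Lambda_I(z)(\tau_I+w^\nu\rho_S). \tag{8}$$

**Step 3: an adaptive partition.** Call $S=I\times J$ *rough* if $w^\nu\rho_S>\tau_I$, and *smooth* otherwise. Starting from $\Xi$, split every rough cube of side greater than $h$, and discard children whose design cube has no anchors. Each leaf is smooth, or is rough with side $h$.

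Let $K_I$ count the smooth leaves of the form $I\times J$. For $w<1$, each such leaf has a rough parent. Writing $I^+$ for the parent of $I$, we obtain

$$K_I\lesssim nw^{2\nu+k}\,\pi_{I^+}\sum_{J^+}\rho_{I^+\times J^+}^2.$$

The Cauchy–Schwarz inequality and (1) yield

$$\sum_{I\text{ of side }w}\sqrt{K_I}\lesssim\sqrt{nw^{2\nu+k}}. \tag{9}$$

This also holds for $w=1$, where $K_I\le1$.

Fix an anchor $z$. For each $c$, let $w(c)$ be the side of the leaf containing $(z,c)$, and let $a(c)$ be the right side of (8) for that leaf. If $a(c)\ge a(c')$, then

$$|g(z,c)-g(z,c')|\le2a(c)\min\{1,|c-c'|/w(c)\}.$$

This follows from the gradient bound when $|c-c'|\le w(c)$, and from the bounds on the two values otherwise.

Any $Q,Q'\in\mathbb B$ can be coupled at cost at most $2\varepsilon$. Apply Lemma A.1(a) to the smooth leaves of each side, for each of the two marginals. At scale $h$ we have $\Lambda_I\le\sqrt D$. So the rough leaves contribute at most $Ch^\nu\sum_JQ(J)\rho_{I\times J}\lesssim\omega$, by Cauchy–Schwarz and Lemma A.1(b). Writing $w_I$ for the side of $I$, we conclude that

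$$[g(z,\cdot)]\lesssim\omega+\sum_{I\ni z}\Lambda_I(z)\,\tau_I\,m(w_I,K_I).$$

**Step 4: averaging.** Group the cubes $I$ with $K_I\ge1$ by their side $w$ and by the dyadic range $K\le K_I<2K$. There are $\mathcal O(\ell^2)$ groups. A group with $L$ members has $L\le w^{-d_x}$ and, by (9), $L^2K\lesssim nw^{2\nu+k}$. Its contribution to the average over all anchors is

$$\sum_I\pi_I(\operatorname{av}_I\Lambda_I)\tau_Im(w,K_I)\overset{(i)}{\lesssim}\frac{m(w,K)}{\sqrt{nw^k}}\sum_I\sqrt{\pi_I}\overset{(ii)}{\le}m(w,K)\sqrt{\frac L{nw^k}}\overset{(iii)}{\lesssim}\sqrt{\frac{\Gamma_n}n}.$$

Here (i) uses $\operatorname{av}_I\Lambda_I\le\sqrt D$, (ii) uses $\sum_I\pi_I\le1$, and (iii) is Lemma A.2.

Now let $x\in A$ lie in the cell $I$. The anchors reproduce polynomials, so on each context cube $J$ of side $h$,

$$\Big|g(x,c)-\sum_i\alpha_i(x)g(z_i,c)\Big|\lesssim h^\nu\rho_{I\times J}.$$

As for the rough leaves, this remainder has seminorm at most $C\omega$. Hence

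$$\frac1N\sum_I\max_{x\in A\cap I}[g(x,\cdot)]\lesssim\ell^2\sqrt{\Gamma_n/n}. \tag{10}$$

**Step 5: evaluation.** For $c\in J$, write $\tilde f_z(c)=\sum_tv_t(c)y_t$, where the sum runs over the second-sample points of $z$ in $J$. By (6), the least-squares weights satisfy

$$\sum_tv_t(c)^2\lesssim(bh^k)^{-1}\lesssim h^{2\nu}/\ell,\qquad \sum_t|v_t(c)|\lesssim1.$$

Condition on the first sample and on all contexts, which fixes $Q_x$. On each cube $I\times J$, the estimator $\sum_i\alpha_i(x)\tilde f_{z_i}(c)$ reproduces polynomials. After integration against $Q_x$, its bias is therefore at most

$$Ch^\nu\sum_JQ_x(J)\rho_{I\times J}(f)\lesssim\omega.$$

Distinct cubes use independent noise, so the stochastic error is sub-Gaussian with variance proxy $Ch^{2\nu}\|Q_x\|_h^2/\ell$. A union bound over $x\in A$ gives

$$\Big|\sum_i\alpha_i(x)\mathbb E_{Q_x}\tilde f_{z_i}-\mathbb E_{Q_x}f(x,c)\Big|\lesssim\omega. \tag{11}$$

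In the given-centre setting, $\bar F=F$. In the data-driven setting, the functions $f(x,\cdot)^\lambda$ in (2) are uniformly bounded and Lipschitz in $\lambda$, and $\lambda$ ranges over a bounded interval. The empirical centre uses at least $C_0\ell n$ contexts. Hoeffding's inequality over $G$ and a $1/T$-grid of $\lambda$ gives $\max_G|\bar F-F|\lesssim n^{-1/2}\le\omega$.

Together with (7) and (11), this gives $U\ge F$ for large $C_2$. Eq. (10) then gives the average bound. ∎

### A.3 Regret bounds

*Proof of Theorem 4.2.* The function $F$ is Lipschitz, so replacing $\max F$ by $F^*=\max_GF=F(x^*)$ changes the regret by $\mathcal O(1)$. Each probe uses fresh data. With probability at least $1-1/T$, Lemma 4.1 therefore holds for every completed probe.

Let $\operatorname{gap}(A)$ be the average, over the cells of $A$, of $\max_{A\cap I}(F^*-F)$. We show by induction that each stage starts with $x^*\in A$ and $\operatorname{gap}(A)\lesssim\Delta_n$. This holds at $h=1$. Within a stage, write $\Delta=\Delta_n$ and $e_I^r=\max_{A^r\cap I}(U^r-F)\ge0$.

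**The threshold.** More than half the cells of $A^r$ have score at least $\theta_r$, and each of these has $e_I^r\ge\theta_r-F^*$. Thus $\theta_r\le F^*+2\Delta$. At the step where $x^*$ leaves the sequence $(A^r)$, we have $\theta_r\ge U^r(x^*)\ge F^*$. Consequently

$$F^*-2\Delta\le\theta\le F^*.$$

**The induction.** Before the first $r$ with $\theta_r\ge\theta$, all medians are below $F^*$. So $x^*\in A^r$, and $x^*$ belongs to the new set. That set meets more than half the cells of $A^r$, and its points satisfy $F^*-F\le2\Delta+e_I^r$. Its gap is therefore at most $4\Delta$. Halving $h$ increases the gap by a factor of at most $2^{d_x}$, and changes $\Delta_n$ by a bounded factor.

**Regret within a stage.** At least half the cells of $A^0$ have score at most $\theta_0$, so $F^*-\theta_0\le2\operatorname{gap}(A^0)$.

If $A^{r+1}$ is nonempty, then $N_{r+1}\ge N_r/3$. At least $N_r/6$ of its cells have score at most $\theta_{r+1}$. Each of these contains a point with $U^r\ge\theta_r$ and $F\le\theta_{r+1}$, and so has $e_I^r\ge\theta_r-\theta_{r+1}$. Hence $\theta_{r+1}\ge\theta_r-6\Delta$. There are $\mathcal O(\ell)$ halvings, which gives

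$$\operatorname{gap}(A^{r+1})\le F^*-\theta_r+3\Delta\lesssim\ell\Delta.$$

This bound uses only earlier probes, so it also covers an unfinished final probe.

A probe of $A^r$ incurs regret at most $2bDN_r\operatorname{gap}(A^r)\lesssim\ell^2n\Delta$. A stage therefore incurs at most $C\ell^3n\Delta\lesssim\ell^5\sqrt{n\Gamma_n}$. The values of $n$ grow geometrically, and the last is $\mathcal O(T)$. Summing over stages proves the theorem. ∎

### A.4 Lower bounds

*Proof of Theorem 4.3.* It suffices to treat the three terms of $\Gamma_T$ separately. For a fixed smooth, compactly supported $\phi$ on $\mathbb R^d$, and translates with boundedly overlapping supports,

$$\Big\|\sum_i\theta_i\phi\big((\cdot-\xi_i)/w\big)\Big\|_{\mathcal H}^2\lesssim w^{-2\nu}\sum_i\theta_i^2,\qquad w\le1. \tag{12}$$

The corresponding estimate at integer Sobolev orders follows by scaling, and (12) follows by interpolation.

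**The first term.** Put $h=1/\lceil T^{1/(2\nu+d)}\rceil$. Divide $\mathcal X$ into $L=h^{-d_x}\ge4$ cubes $I$ with centres $x_I$. Let $0\le\psi\le1$ be smooth, equal to one on $\{\|u\|_\infty\le1/4\}$, and supported in $\{\|u\|_\infty<1/2\}$.

We use the following standard argument twice. Let $f_0$ depend only on $c$, with robust value $F_0$. Suppose that $f_I=f_0+g_I$ has robust optimum at least $F_0+\delta$, where $g_I$ is supported in $I\times\mathcal C$ and

$$\sup_x\mathbb E_Pg_I(x,c)^2\le R^2L/(4T). \tag{13}$$

Under $f_0$, some $I$ receives at most $T/L$ queries in expectation. The Kullback–Leibler divergence from the run under $f_0$ to the run under $f_I$ is then at most $1/8$. By Pinsker's inequality, $I$ receives at most $T/2$ queries in expectation under $f_I$. The expected regret under $f_I$ is thus at least $T\delta/2$.

Take $f_0=0$ and $g_I=\delta\psi((x-x_I)/h)$, with $\delta=c_0h^{\nu+k/2}$. Then $\|g_I\|_{\mathcal H}^2\lesssim\delta^2h^{d_x-2s}=c_0^2$, and (13) holds for a small constant $c_0$. This gives regret of order $\sqrt{T\Gamma_T^{(1)}}$.

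**The second term.** We may assume $\varepsilon^{1/(k+1)}\ge\sqrt h$, since otherwise $\Gamma_T^{(2)}\lesssim\Gamma_T^{(1)}$. Write $u=\|c\|_1$ and $H(u)=u-u^2/(2k)$, which increases on $[0,k]$. Take

$$f_0=\beta H(u),\qquad g_I=a\,\psi((x-x_I)/h)\,\psi(c/h),\qquad a=c_0h^\nu.$$

For small constants $\beta$ and $c_0\le\beta/(16k)$, the norm constraint and (13) hold. It remains to show that one can take $\delta\gtrsim a\varepsilon^{k/(k+1)}$.

*The $\ell_1$ norm, with $Q_0=P$.* Choose $r\le k$ with $\mathbb E_P[u\mathbf 1_{u\le r}]=\varepsilon$. This is possible because $\mathbb E_Pu=k/2\ge\varepsilon$. Then $r\ge\varepsilon^{1/(k+1)}\ge\sqrt h$, so $\nu\ge3/2$ gives $a\le\beta hr/(16k)$.

Put $\lambda=H(r)/r\ge1/2$ and $\underline H(u)=\min\{H(u),\lambda u\}$. Moving the set $\{u\le r\}$ to the origin costs exactly $\varepsilon$. Therefore

$$F_0\le\beta(\mathbb E_P\underline H-\lambda\varepsilon).$$

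Let $\chi$ equal one on $[0,r/4]$, vanish beyond $r/2$, and be linear in between. The function $\beta\underline H(u)+a\chi(u)$ is $\beta\lambda$-Lipschitz. It also lies below $f_I(x_I,\cdot)$. Indeed, for $u\le h/4$ the bump equals $a$, and for $h/4\le u\le r/2$ we have

$$\beta(H-\underline H)=\beta u(r-u)/(2k)\ge a.$$

The robust value of $f_I$ at $x_I$ is consequently at least

$$\beta\,\mathbb E_P\underline H+a\,\mathbb E_P\chi-\beta\lambda\varepsilon\ge F_0+a\,(r/4k)^k.$$

*The Euclidean norm.* Obtain $Q_0$ from $P$ by moving $[0,r]^k$ to the origin, where $r=(\varepsilon/\sqrt k)^{1/(k+1)}$. Then $W(P,Q_0)\le\varepsilon$. Since $H(u)\ge u/2$, we have $f_I(x_I,\cdot)\ge\max\{f_0,a\}$. Passing from $f_0$ to $f_I(x_I,\cdot)$ therefore never lowers an envelope in (2), and raises it by at least $a$ at the origin. Hence we can take $\delta=ar^k$.

**The third term.** Take $Q_0=P$ and $\varepsilon>0$. Call the radius *small* if $\varepsilon\le\varepsilon_*:=T^{-1/(2\nu+2d)}$, and *large* otherwise. Define

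$$\begin{aligned}&\text{small radius:}&&w_0=(\varepsilon/T)^{1/(2\nu+2d+1)}\ge\varepsilon,&&K_*=\varepsilon/w_0^{k+1};\\ &\text{large radius:}&&w_0=(T\varepsilon^k)^{-1/(2\nu+2d-k)}\le\varepsilon,&&K_*=\varepsilon^{-k}.\end{aligned}$$

In both cases,

$$w_0\le\varepsilon_*,\qquad K_*=Tw_0^{2\nu+d+d_x},\qquad\Gamma_T^{(3)}=w_0^{-d}\min\{1,\varepsilon/w_0\}^2. \tag{14}$$

Suppose first that $K_*<1$, so that the radius is small and $\varepsilon/w_0<\varepsilon^{k/(k+1)}$. If $w_0\ge T^{-1/(2\nu+d)}$, then $\Gamma_T^{(3)}\le\Gamma_T^{(2)}$. Otherwise $\varepsilon<w_0^{d+1}$, and $\Gamma_T^{(3)}\le1$. Moreover, in the first of these cases $\varepsilon<w_0^{k+1}$ gives $\Gamma_T^{(3)}\le w_0^{2k-d}\le w_0^{-d_x}\le\Gamma_T^{(1)}$. So the first construction covers both cases, and we assume $K_*\ge1$. In particular, $Tw_0^d\ge1$.

*Step 1: two priors.* Let $q=2\lceil\ell\rceil$. For $j$ uniform on $\{0,\dots,q-1\}$, let $\mu_1$ be the law of $\cos(2\pi j/q)$ and $\mu_0$ the law of $\cos((2j+1)\pi/q)$. Their moments of order below $q$ agree, because both rules integrate trigonometric polynomials of degree below $q$ exactly. We have $\mu_1(\{1\})=1/q$, whereas $\mu_0$ is supported in $[-1+\zeta,1-\zeta]$ with $\zeta=1-\cos(\pi/q)\asymp\ell^{-2}$.

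Relative to $\mathcal N(0,1)$, the mixture $\mu*\mathcal N(0,1)$ has density $\sum_j\mathbb E_\mu[\theta^j]\mathrm{He}_j/j!$. Orthogonality of the Hermite polynomials $\mathrm{He}_j$ gives

$$\mathrm{TV}\big(\mu_0*\mathcal N(0,1),\ \mu_1*\mathcal N(0,1)\big)\le\Big(\sum_{j\ge q}1/j!\Big)^{1/2}. \tag{15}$$

This decays faster than any power of $T$.

*Step 2: the functions.* Choose $r_0$ so that $3^{d_x}$ disjoint balls of radius $r_0$ fit in $[0,1]^k$. Let $\varphi(v)=v_1\chi_0(\|v\|_2)$. Here $\chi_0$ is a smooth cutoff that equals one near zero, vanishes beyond $r_0$, and satisfies $-1\le r\chi_0'(r)\le0$. Then $\varphi$ is odd and 1-Lipschitz, and equals $v_1$ near zero. Put $M=\max\varphi$.

Choose $w$ with $1/w$ an integer, such that $w\asymp\ell^3w_0$ for a small radius and $w\asymp\ell^{-3}w_0$ for a large one. Divide $\mathcal X$ and $\mathcal C$ into cubes of side $w$. Select $K_0\lesssim K_*$ disjoint *blocks*, each consisting of $\lceil C\ell^2\rceil$ context cubes, as follows.

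- For a small radius, take any $K_0=\lceil C\varepsilon/w^{k+1}\rceil$ blocks. They fit because $\ell^2(\varepsilon/w+w^k)\to0$.
- For a large radius, divide $\mathcal C$ into $K_0=\lceil k/\varepsilon\rceil^k$ equal cubic regions, and place one block in each. They fit because $\varepsilon/w\gtrsim\ell^3$.

For each design cube $I$, let $\psi_I$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, equal to one on $I$ and supported in the interior of $I^*$. Colour the design cubes by their indices modulo 3. In each selected context cube $J$, place one ball of radius $r_0w$ per colour, with the balls disjoint. Let $c_{IJ}$ be the centre of the ball with the colour of $I$. Define

$$f_\theta(x,c)=-a\sum_{I,J}\theta_{IJ}\,\psi_I(x)\,\varphi\big((c-c_{IJ})/w\big),\qquad a=\ell^{-C'}(Tw_0^d)^{-1/2}.$$

The summands have disjoint supports. For large $C'$, Eqs. (12) and (14) give $\|f_\theta\|_{\mathcal H}\le B$ whenever all $|\theta_{IJ}|\le1$. For large $C'$ we also have

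$$a^2(Tw^d+\ell)\to0. \tag{16}$$

*Step 3: the robust gap.* Put $m=\varepsilon/w$ for a small radius and $m=M$ for a large one. Note that $\mathbb E_Pf_\theta(x,c)=0$ for every $x$.

Call $I$ *bad* if every block contains some $J$ with $\theta_{IJ}=1$. We claim that $F\le-am$ on a bad cube.

- For a large radius, move each region to the minimum of such a bump. The cost is at most $\varepsilon$, and the resulting value is $-aM$.
- For a small radius, translate the mass near the centres of these bumps in the first coordinate direction. This lowers the objective by $a/w$ per unit of cost. Each bump can absorb a cost of order $w^{k+1}$, so $K_0$ bumps can absorb the whole budget.

Conversely, suppose that $|\theta_{IJ}|\le1-\zeta$ whenever $\psi_I(x)\ne0$. Then $f_\theta(x,\cdot)$ is bounded by $a(1-\zeta)M$ and is $a(1-\zeta)/w$-Lipschitz. Hence $F(x)\ge-a(1-\zeta)m$.

*Step 4: hiding the good design.* Under the null prior, all coefficients are independent with law $\mu_1$. For a design cube $I_0$, let $Z$ be the concentric cube of side $5w$. Choose $I_0$ so that $Z$ receives at most $5^{d_x}Tw^{d_x}$ queries in expectation under the null.

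The alternative prior instead uses $\mu_0$ for the coefficients of $I_0$ and its neighbours. The altered summands vanish for $x\notin Z$. Under the alternative, a union bound shows that all other design cubes are bad with probability at least $0.9$. On that event, every query outside $Z$ has regret at least $a\zeta m$.

Under the null, Markov's inequality shows that $Z$ receives at most $10\cdot5^{d_x}Tw^{d_x}\le T/2$ queries with probability at least $0.9$. The contexts at successive visits to $Z$ are independent and uniform. By Chernoff's bound, with probability at least $0.8$ the visit bound holds and, in addition, each context cube receives at most $C(Tw^d+\ell)$ of these visits.

We now couple the two runs. Attach to each altered coefficient an independent Brownian motion with drift $\theta_{IJ}$. A query that meets its summand has mean $v_t\theta_{IJ}$, where $v_t\ne0$ is determined by $(x_t,c_t)$ and $|v_t|\le aM$. Generate $y_t$ as $R^2/v_t$ times the increment of this path over the next unused interval of length $v_t^2/R^2$. This gives the correct conditional law.

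Given its value at time one, each path on $[0,1]$ has a law that does not depend on the drift. There are only polynomially many paths in $T$. By (15), we can couple the two priors so that all these paths agree on $[0,1]$ with probability at least $0.9$. All other randomness is shared.

By (16), on the above event of probability $0.8$ the null run reads no path beyond time one. Thus, with probability at least $0.6$, the runs coincide, half the queries fall outside $Z$, and all unaltered cubes are bad. The expected regret under the alternative is therefore at least

$$0.3\,Ta\zeta m\ge\sqrt{T\Gamma_T^{(3)}}\big/\ell^{C},$$

by (14). Some fixed $f_\theta$ attains at least this average. ∎
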